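# Exact Sparsity Ratios of $\ell_p$ Regularization and Reparameterized Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a product of $K$ factors amounts to $\ell_p$ regularization with $p=2/K$. Such methods are judged by their tradeoff between loss and sparsity. We ask how much denser a global minimizer can be than the sparsest point with no larger loss. For losses with condition number $\kappa$, we prove that the worst-case ratio is exactly
$$\frac{(2-p)^2}{4(1-p)}\,\kappa^{p/(2-p)}$$
whenever $1/2\le p<1$ or $\kappa\le2$. It is within a factor $4^p$ of this value otherwise. The bound holds for every dimension and regularization strength, and it holds for matrix rank with the same constant. Refitting on the selected support lowers the ratio to $\kappa^{p/(2-p)}$ in a parameter range that we determine exactly. For example, depth three has ratio $\frac43\sqrt\kappa$ before refitting and $\sqrt\kappa$ after it. Depth $\Theta(\sqrt k+k\log\kappa)$ is necessary and sufficient for exact optimality up to sparsity $k$.

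## 1 Introduction

This paper studies how well $\ell_p$ regularization trades loss for sparsity. The ideal way to make this trade is to solve
$$\min_x\ f(x)+\lambda_0\|x\|_0. \tag{B0}$$
A standard continuous substitute, for $0<p<1$, is
$$\min_x\ F(x)=f(x)+\lambda\|x\|_p^p. \tag{Bp}$$
When $p=2/K$, the global minimizers of (Bp) are the products of the global minimizers of the depth-$K$ problem
$$\min_{y_1,\dots,y_K}\ f(y_1\odot\cdots\odot y_K)+\frac{\lambda}{K}\sum_{i\in[K]}\|y_i\|_2^2 \tag{Cp}$$
(Hoff, 2017; Kolb et al., 2023). With matrix products of sufficient width, the same statement holds for the Schatten-$p$ penalty (Dai et al., 2021).

Xu et al. (2026) build the optimizer ReWA on this correspondence and evaluate it by plotting accuracy against compression. They give two arguments in favor of $p<1$. Their Example 3.12 considers the ball $\|x-\mathbf 1\|_2^2\le d-1$, on which $\ell_1$ minimization uses all $d$ coordinates while $\ell_p$ minimization with $p\le1/2$ uses one. Their Theorem 3.14 bounds the excess sparsity by a factor $1+O(K^{-1/2})$ under a growth assumption. That theorem takes $\lambda\to0$, discards small coordinates, and has constants that depend on the signal.

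Neither argument describes the compression curve of a general loss at a fixed $\lambda$. The ball shows that $\ell_1$ can miss the optimal curve by a factor $d$, even for a perfectly conditioned loss. This suggests the following question.

> *If $x$ minimizes (Bp) and $f(z)\le f(x)$, how large can $\|x\|_0/\|z\|_0$ be?*

We answer it for smooth, strongly convex losses. Throughout, we write
$$q=\frac{p}{2-p},\qquad t=1-q,$$
so that $q=1/(K-1)$ at depth $K$.

Theorem 3.3 shows that the worst-case ratio has order $\kappa^q$. It equals $\kappa^q/(1-q^2)$ when $p\ge1/2$ or $\kappa\le2$. The exact values follow from an oracle inequality that compares (Bp) with (B0) and also covers approximate minimizers (Theorem 3.4). We then determine the depth needed for exact optimality (Corollary 3.5). Finally, we show when correlated coordinates make the ratio larger (Proposition 3.6) and extend the bounds to underdetermined least squares (Theorem 3.7).

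## 2 Related Work

**$\ell_p$ regularization theory.** On bounded polyhedra, $\ell_p$ and $\ell_0$ minimization agree once $p$ is below a data-dependent threshold (Fung and Mangasarian, 2011). Chartrand (2007) and Foucart and Lai (2009) prove sparse recovery under restricted isometry conditions. The exponent $p/(2-p)$ already arises in their block-decomposition argument, which we reuse for Theorem 3.7. Chen et al. (2010) bound the nonzero entries of minimizers from below. The closest sparsity guarantee we know is that of Zhang and Zhang (2012). They bound the support of a global minimizer in terms of a true sparse regression vector, when $\lambda$ dominates the noise. Our comparison holds for every $\lambda$, assumes no underlying signal, and has sharp constants.

**Sparsity versus condition number.** Liu and Barber (2020) show that $2\kappa-1$ is the critical sparsity ratio for iterative thresholding, and that $\ell_p$ thresholding attains it. Axiotis and Sviridenko (2021, 2022) obtain ratio $O(\kappa)$ by adaptive quadratic regularization. Lin et al. (2026) rule out polynomial-time ratio $O(\kappa^{1-\gamma})$ for every $\gamma>0$, under a form of the Small-Set Expansion Hypothesis. Our ratios are sublinear in $\kappa$ for every $p<1$. This is consistent with that barrier, since solving (Bp) globally is NP-hard (Chen et al., 2014).

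**Deep matrix factorization.** Chen et al. (2025) and Kamber and Parhi (2026) analyze weight-decayed factorizations of a fixed target matrix, which is the case $\kappa=1$. For a general loss, the minimizer and its competitor need not share singular vectors. We handle this with the resolvent average of Bauschke et al. (2010) and the eigenvalue inequalities of Lidskii and Weyl.

## 3 The Sparsity Ratio

Section 3.1 defines the ratio and gives the extremal example. Section 3.2 states the main results, Section 3.3 translates them into depth requirements, and Section 3.4 examines the assumptions. All proofs are in Appendix A.

### 3.1 Insights Behind the Ratio

The variable lies in $\mathbb R^d$, or in $\mathbb R^{d\times d'}$ with $d\le d'$. We identify a vector with a diagonal matrix and write $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ for the singular values. Then $\|x\|_p^p=\sum_i\sigma_i(x)^p$, and $\|x\|_0$ is the support size or the rank. The norm $\|\cdot\|$ is Euclidean or Frobenius.

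Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex, $L$-smooth losses, and let $\kappa=L/\mu$. The *refitted loss* $f^+(x)$ is the minimum of $f$ over points whose row and column spaces lie in those of $x$. For vectors, this means retraining on the support of $x$.

**Definition 3.1 (Sparsity ratio).** Let $\rho(p,\kappa)$ be the least constant such that
$$f(z)\le f(x)\quad\Longrightarrow\quad\|x\|_0\le\rho(p,\kappa)\,\|z\|_0$$
for every vector or matrix space, every $f\in\mathcal F(\mu,L)$ with $L/\mu=\kappa$, every $\lambda>0$, every global minimizer $x$ of (Bp), and every $z$. Define $\rho^+(p,\kappa)$ in the same way, with the premise $f(z)\le f^+(x)$.

Clearly $\rho^+\le\rho$. The following example gives lower bounds on both.

**Example 3.2 (Two curvatures).** Take $\lambda=(1-q^2)t^{-p}$, $b=\kappa^{(1+q)/2}$, and
$$f(u,v)=\|u-\mathbf 1\|^2+\kappa^{-1}\|v-b\mathbf 1\|^2,\qquad u\in\mathbb R^m,\quad v\in\mathbb R^k.$$
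Then $x=(t\mathbf 1,0)$ is a global minimizer of (Bp). For $z=(0,b\mathbf 1)$,
$$f(x)=q^2m+\kappa^qk,\qquad f^+(x)=\kappa^qk,\qquad f(z)=m.$$
Hence $f(z)\le f(x)$ if $m\le\kappa^qk/(1-q^2)$, and $f(z)\le f^+(x)$ if $m\le\kappa^qk$. There is also a matrix regression loss with the same values, in which $x$ and $z$ have ranks $m$ and $k$.

The example isolates two effects. A flat coordinate must grow large to reduce the loss, so the penalty overcharges it by the factor $\kappa^q$. In addition, shrinkage wastes a fraction $q^2$ of the gain from each selected coordinate.

For $\kappa=1$, the sublevel sets are balls centered at $\mathbf 1$, as in the example of Xu et al. Changing the radius changes the outcome. On the unit ball around $\mathbf 1\in\mathbb R^9$, the dense point $\frac23\mathbf 1$ minimizes $\|\cdot\|_{1/2}$, although the ball contains 8-sparse points.

### 3.2 Exact Ratios

Whether Example 3.2 is the worst case depends on the condition
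$$(1-2q)(\kappa-1)\le1. \tag{$\star$}$$
It holds for all $\kappa$ when $p\ge2/3$, and for all $p$ when $\kappa\le2$.

**Theorem 3.3 (Sparsity ratio).** *Let $0<p<1$ and $\kappa\ge1$.*

1. *If $p\ge1/2$ or $(\star)$ holds, then*
$$\rho(p,\kappa)=\frac{\kappa^q}{1-q^2}=\frac{(2-p)^2}{4(1-p)}\,\kappa^{p/(2-p)}.$$
2. *If $(\star)$ holds, then $\rho^+(p,\kappa)=\kappa^q$. If it fails, then $\rho^+(p,\kappa)>\kappa^q$.*
3. *If $p<1/2$, then $\kappa^q/(1-q^2)\le\rho(p,\kappa)\le4^p\kappa^q$.*

The exact upper bounds come from a stronger statement. Define
$$\beta=\left(\frac{2\lambda(1-p)}{L}\right)^{1/(2-p)},\qquad \ell=\frac{\lambda\beta^p}{1-q^2}.$$

**Theorem 3.4 (From (Bp) to (B0)).** *Let $f\in\mathcal F(\mu,L)$ and $F(x_0)\le\min F+\delta$. Let $x$ result from one proximal gradient step:*
$$x\in\arg\min_u\left\{\tfrac L2\big\|u-x_0+\tfrac1L\nabla f(x_0)\big\|^2+\lambda\|u\|_p^p\right\}.$$
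*When $\delta=0$, one may take $x=x_0$. For every $z$, the following hold.*

- *If $(\star)$ holds, then*
$$f^+(x)+\ell\,\|x\|_0\le f(z)+\kappa^q\ell\,\|z\|_0+\delta/t.$$
- *If $p\ge1/2$ or $(\star)$ holds, then*
$$f(x)+(1-q^2)\,\ell\,\|x\|_0\le f(z)+\kappa^q\ell\,\|z\|_0+\delta/t.$$

Thus a solution of (Bp) solves (B0) up to a change in the price of a nonzero coordinate. The coefficient of the loss is one on both sides. Example 3.2 attains equality in both bounds for all $m$ and $k$.

### 3.3 Choice of Depth

With stabilizer $\epsilon=0$ and exponent $M>1$, the regularizer of ReWA is $\ell_p$ with $p=1-(M-1)/K$ (Xu et al., 2026). The table includes the two configurations with $\epsilon=0$ that are recommended there.

| Objective | $p$ | $\rho$ | $\rho^+$ |
|---|---|---|---|
| ReWA, $(K,M)=(9,2)$ | $8/9$ | $\frac{25}{9}\kappa^{4/5}$ | $\kappa^{4/5}$ |
| Depth 3, or ReWA $(9,4)$ | $2/3$ | $\frac43\kappa^{1/2}$ | $\kappa^{1/2}$ |
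| Depth 4 | $1/2$ | $\frac98\kappa^{1/3}$ | $\kappa^{1/3}$ if and only if $\kappa\le4$ |
| Depth 5 | $2/5$ | $\frac{16}{15}\kappa^{1/4}$ for $\kappa\le3$ | $\kappa^{1/4}$ if and only if $\kappa\le3$ |

Call a depth *exact up to level $k$* if, in the setting of Definition 3.1, the conditions $f(z)\le f(x)$ and $\|z\|_0\le k$ always imply $\|x\|_0\le\|z\|_0$.

**Corollary 3.5 (Required depth).** *Let $k\ge1$ and $0<\varepsilon\le1$. Among depths $K\ge3$, and with absolute implied constants:*

- *The least depth with $\rho(2/K,\kappa)\le1+\varepsilon$ is $\Theta(\varepsilon^{-1/2}+\varepsilon^{-1}\log\kappa)$.*
- *The least depth that is exact up to level $k$ is $\Theta(\sqrt k+k\log\kappa)$.*
- *For $\kappa=1$, depth $K$ is exact up to level $k$ if and only if $K(K-2)>k$.*

These depths do not depend on the signal or on $\lambda$, and no small coordinates need to be discarded.

### 3.4 Additional Theoretical Results

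#### 3.4.1 Correlated Coordinates

Example 3.2 is separable. At larger depths, a correlated quadratic loss can be strictly worse.

**Proposition 3.6.** *If $(\star)$ fails, then $\rho^+(p,\kappa)>\kappa^q$. If $p=2/5$ and $\kappa\ge60$, then $\rho(p,\kappa)>\kappa^q/(1-q^2)$. Both statements are witnessed by quadratic losses on vectors.*

So the formula for $\rho$ holds for all $\kappa$ at depths three and four, but it does not at depth five.

#### 3.4.2 Underdetermined Least Squares

For least squares, it is enough to have good conditioning on sparse vectors. Put $C_p=\big(\frac{3-2p}{1-p}\big)^p$.

**Theorem 3.7.** *Let $f(x)=\frac12\|\Phi x-y\|^2$ on $\mathbb R^d$, and let $s,k\ge1$ be integers. Suppose that*
$$\mu\|u\|^2\le\|\Phi u\|^2\le L\|u\|^2\quad\text{whenever }\|u\|_0\le s+k,$$
*where $\mu>0$, $\kappa=L/\mu$, and $s\ge C_p(4\kappa)^qk$. Then both implications of Definition 3.1 hold, with the constants $\rho(p,\kappa)$ and $\rho^+(p,\kappa)$, for every $y$, every $\lambda>0$, every global minimizer $x$, and every $z$ with $\|z\|_0\le k$.*

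A Gaussian matrix with $C(p,\varepsilon)\,k\log(ed/k)$ rows satisfies the hypothesis with $\kappa\le1+\varepsilon$, with high probability (Baraniuk et al., 2008).

**Remark 3.8 (Local minimizers).** No finite ratio holds for all local minimizers. Take $f(u)=\|u-(2,\dots,2,R)\|^2$ and $\lambda$ as in Example 3.2. Minimize over the first $d-1$ coordinates and leave the last at zero. This gives a local minimizer with $d-1$ nonzero entries. For $R^2\ge4(d-1)$, the point $(0,\dots,0,R)$ has no larger loss.

## 4 Conclusion

For every $p<1$, global minimizers of $\ell_p$ regularization stay within a dimension-free factor of the optimal loss–sparsity curve. At depth $K$ this factor has order $\kappa^{1/(K-1)}$, for both support size and rank. We determined it exactly for $p\ge1/2$ and under $(\star)$.

**Limitations and future work.** When $(\star)$ fails, we have not determined the exact value of $\rho^+$, nor that of $\rho$ for $p<1/2$. Theorem 3.3 determines both within a factor of two there. Our results concern global or nearly global minimizers. They do not show that ReWA reaches such points, and they do not cover nonconvex network losses.

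## References

- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
- K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.
- R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- H. Bauschke, S. Moffat, and X. Wang. The resolvent average for positive semidefinite matrices. *Linear Algebra Appl.*, 2010.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- P. Chen, R. Jiang, and P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.
- X. Chen, D. Ge, Z. Wang, and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. *Math. Program.*, 2014.
- X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.
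- R. Chartrand. Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Process. Lett.*, 2007.
- Z. Dai, M. Karzand, and N. Srebro. Representation costs of linear neural networks: Analysis and design. *NeurIPS*, 2021.
- S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 2009.
- G. Fung and O. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.*, 2011.
- D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE TPAMI*, 1992.
- P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Stat. Data Anal.*, 2017.
- A. Kamber and R. Parhi. On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness. arXiv:2603.27072, 2026.
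- C. Kolb, C. Müller, B. Bischl, and D. Rügamer. Smoothing the edges. arXiv:2307.03571, 2023.
- A. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.*, 1995.
- H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 2020.
- A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- H. Xu, J. Yang, Q. Xu, and J. Teng. Theoretical analysis of sparse optimization with reparameterization, weight decay, and adaptive learning rate. arXiv:2605.25134, 2026.
- C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.*, 2012.

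# Appendix

## A Omitted Proofs

Section A.1 collects preliminaries. Sections A.2–A.4 prove Example 3.2, Theorem 3.4, and Proposition 3.6. Section A.5 proves Theorem 3.3, and Sections A.6–A.7 prove its consequences.

### A.1 Preliminaries

**Matrix inequalities.** We use the following standard facts (Bhatia, 1997; see Lewis, 1995, for the equality case). Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.

- *Von Neumann.* We have $\|U-W\|^2\ge\sum_i(\sigma_i(U)-\sigma_i(W))^2$. Equality requires a common singular value decomposition.
- *Lidskii.* For symmetric $H,G$, the vector $(\lambda_i(H+G)-\lambda_i(G))_i$ is majorized by $(\lambda_i(H))_i$.
- *Weyl.* If moreover $G$ has rank $k$, then $\lambda_{i+k}(H+G)\le\lambda_i(H)$.
- *Rotfel'd.* For $0<p\le1$, we have $\|U+W\|_p^p\le\|U\|_p^p+\|W\|_p^p$.

**Normalization.** Replacing $F(x)$ by $c_1F(c_2x)$ sends $(L,\lambda,\beta,\ell)$ to $(c_1c_2^2L,\ c_1c_2^p\lambda,\ \beta/c_2,\ c_1\ell)$ and preserves $\kappa$. In Sections A.1–A.4 we may therefore assume
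$$L=2,\qquad\lambda=(1-q^2)t^{-p}.$$
Since $1-p=t/(1+q)$, this gives $\beta=t$ and $\ell=1$.

**The scalar problem.** Let $e(w)=\min_u\{(w-u)^2+\lambda|u|^p\}$. For $r\ge0$, put
$$\gamma(r)=\frac q{q+tr},\qquad \Psi(r)=\begin{cases}r/(q+tr),&r\le1,\\ r^q,&r\ge1.\end{cases}$$
Define $\psi$ on $(0,1]$ by $\psi(\gamma(r))=t\Psi(r)$. In particular, $\psi(\gamma)=1-\gamma$ on $[q,1]$.

For $r\ge1$, put $\alpha(r)=r^{-t/2}(q+tr)$. This function increases strictly from $1$ to $\infty$. The next lemma is the usual $\ell_p$ thresholding rule in half-quadratic form (cf. Geman and Reynolds, 1992).

**Lemma A.1.** *The function $\psi$ is convex, and $e(w)=\min_{0<\gamma\le1}\{\gamma w^2+\psi(\gamma)\}$. Moreover:*

- *The point $u=0$ attains $e(w)$ if and only if $|w|\le1$.*
- *A nonzero minimizer exists if and only if $|w|=\alpha(r)$ for some $r\ge1$. It is $u=(1-\gamma(r))w$, and*
$$|u|\ge t,\qquad (w-u)^2=q^2r^{-t},\qquad e(w)=\gamma(r)w^2+tr^q.$$

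*Proof.* For $u\ne0$, differentiation gives
$$\lambda|u|^p=\min_{r>0}\Big\{\frac{qu^2}{tr}+tr^q\Big\},$$
attained when $|u|=tr^{(1+q)/2}$. Minimizing over $u$ first yields $u=(1-\gamma(r))w$ and
$$e(w)=\min_{r\ge0}\{\gamma(r)w^2+tr^q\},$$
where $r=0$ represents $u=0$.

For $0<r<1$, the inequality $q+tr>r^t$ gives $tr^q>1-\gamma(r)$. The two sides agree at $r=0$ and $r=1$. An affine function of $\gamma\in[q,1]$ is minimized at an endpoint. Hence no $r\in(0,1)$ is optimal, and replacing $tr^q$ by $\psi(\gamma(r))$ does not change the minimum.

Finally, $\psi'(\gamma(r))=-\alpha(r)^2$ for $r\ge1$, and $\psi'=-1$ on $[q,1]$. So $\psi$ is convex, and the stated minimizers follow from the sign of $w^2+\psi'(\gamma)$. ∎

**The spectral problem.** Let $E(W)=\sum_ie(\sigma_i(W))$. Von Neumann's inequality for matrices, or separability for vectors, gives
$$E(W)=\min_u\{\|u-W\|^2+\lambda\|u\|_p^p\}.$$
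Every minimizer shares a singular value decomposition with $W$, and its singular values solve the scalar problems.

For every symmetric $\Gamma$ with $0\prec\Gamma\preceq I$,
$$E(W)\le\langle W,\Gamma W\rangle+\operatorname{tr}\psi(\Gamma). \tag{1}$$
To see this, take an orthonormal basis $u_i$ of left singular vectors of $W$. Apply Lemma A.1 with $\gamma_i=u_i^\top\Gamma u_i$, and use Jensen's inequality $\psi(\gamma_i)\le u_i^\top\psi(\Gamma)u_i$.

### A.2 Proof of Example 3.2

**Vectors.** By Lemma A.1, the function $(u-1)^2+\lambda|u|^p$ has minimum $1$, attained exactly at $0$ and $t$. Since $b^2/\kappa=b^p=\kappa^q$, rescaling gives
$$\min_v\{\kappa^{-1}(v-b)^2+\lambda|v|^p\}=\kappa^q,\quad\text{attained exactly at }v\in\{0,tb\}. \tag{2}$$
The objective is separable, so $x$ is a global minimizer. The three losses follow by substitution.

**Matrices.** Write the vector loss as $\sum_id_i^2(x_i-c_i)^2$, and let $F_i^*$ be the penalized minimum in coordinate $i$. On square matrices, use the loss $\|\operatorname{diag}(d_i)(X-\operatorname{diag}(c_i))\|^2$.

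For a unit vector $v$ and $y=Xv$, concavity gives $\|y\|^p\ge\sum_{i:v_i\ne0}v_i^2|y_i/v_i|^p$. Therefore
$$\sum_id_i^2(y_i-c_iv_i)^2+\lambda\|y\|^p\ge\sum_iv_i^2F_i^*.$$
Summing over an orthonormal basis of right singular vectors of $X$ gives $F(X)\ge\sum_iF_i^*$. Thus the diagonal minimizer remains globally optimal. The three losses are unchanged. ∎

### A.3 Proof of Theorem 3.4

We may assume $\kappa>1$, because the case $\kappa=1$ follows by letting $\mu\uparrow L$. Put
$$\nu=\frac1{\kappa-1},\qquad T(\gamma)=\frac{\nu(1+\nu)}{\gamma+\nu}-\nu,\qquad\varphi=\psi\circ T.$$
The map $T$ is a decreasing involution of $[0,1]$. For $0\le\theta<1$,
$$\varphi(\theta)=t\,\Psi\!\left(\frac{q\kappa\theta}{t(1-\theta)}\right).$$
For $y\ge0$, define the increasing functions
$$\eta(y)=q\,T\!\left(\frac1{1+ty}\right)=\frac{qty}{\kappa+ty},\qquad v(y)=\frac{q^2\kappa y}{\kappa+t^2y}.$$
The range of $\eta$ is $[0,q)$. Substitution gives
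$$\varphi(\eta(y))=t\,\Psi(v(y)),\qquad\varphi(t+\eta(y))=t(\kappa+y)^q. \tag{3}$$

Call a function $\Xi$ on $[0,\infty)$ *admissible* if $\Xi(0)=0$, if $\Xi(y)-(1+y)^q$ is nondecreasing, and if $\Psi(v(y))\le\Xi(y)$ for all $y$. The hypotheses on $p$ and $\kappa$ enter only through the next lemma.

**Lemma A.2 (Scalar inequalities).** *Let*
$$\Xi_1(y)=(1+y)^q-1,\qquad\Xi_2(y)=\Xi_1(y)+q^2\big(1-(1+y)^{-t}\big).$$
*Under $(\star)$, both functions are admissible. If $p\ge1/2$, then $\Xi_2$ is admissible for every $\kappa$.*

*Proof.* Only the inequality $\Psi(v(y))\le\Xi_j(y)$ needs an argument.

*The range $v(y)\ge1$.* We have $v\le q^2y$ and $v'\le v/y$. Hence $y\ge q^{-2}$ and $(v^q)'\le q\cdot q^{2q}y^{-t}$. Since $\log(1/q)\ge t$,
$$q^{2q}\le \exp(-2qt)\le(1+q^2)^{-t}\le(1+1/y)^{-t}.$$
So $(v^q)'\le q(1+y)^{-t}\le\Xi_j'(y)$ in this range. It therefore suffices to treat $v(y)\le1$, where
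$$\Psi(v(y))=\frac{qy}{1+t(q+t/\kappa)y}.$$

*The case $(\star)$.* This condition is equivalent to $q+t/\kappa\ge1/2$. The inequalities of Jensen and Bernoulli give
$$\Xi_2(y)\ge\Xi_1(y)=qy\int_0^1(1+\tau y)^{-t}d\tau\ge\frac{qy}{(1+y/2)^t}\ge\frac{qy}{1+ty/2}\ge\Psi(v(y)).$$

*The case $p\ge1/2$.* Here $q\ge1/3$. Since $q\ge1/2$ implies $(\star)$, assume $1/3\le q\le1/2$. With $r=1+y$, it suffices to prove
$$\frac{y}{1+qty}\le\frac{r^q-1}{q}+qt\,\frac{r^{-t}-1}{-t}.$$
We have $qt\ge2/9$, and $(r^c-1)/c$ is nonnegative and nondecreasing in $c$. So it is enough to take $q=1/3$. With $r=s^3$, the claim becomes
$$\frac{9(s^3-1)}{2s^3+7}\le3(s-1)+\frac{s^2-1}{3s^2},\qquad s\ge1.$$
This is an equality at $s=1$. For $s=1+u>1$, divide by $s-1$ and clear denominators. The right side minus the left side becomes
$$(9s^2+s+1)(2s^3+7)-27s^2(s^2+s+1)=18-6u-9u^2+55u^3+65u^4+18u^5.$$
This is positive, because $6u+9u^2\le15\max\{1,u^3\}$. ∎

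The next lemma removes the need for $x$ and $z$ to share singular vectors.

**Lemma A.3 (Trace inequality).** *Let $H$ be symmetric with eigenvalues $\eta(y_1),\dots,\eta(y_d)$, and let $P$ be an orthogonal projection of rank $k$. If $\Xi$ is admissible, then*
$$\operatorname{tr}\varphi(H+tP)\le t\kappa^qk+t\sum_i\Xi(y_i).$$

*Proof.* Define two functions on $[0,q)$ by
$$\chi_1(\eta(y))=t\big[(\kappa+y)^q-\kappa^q\big],\qquad\chi_2(\eta(y))=t\,\Xi(y)-\chi_1(\eta(y)).$$
By (3), we have $\chi_1(\zeta)=\varphi(t+\zeta)-t\kappa^q$, and $\varphi\le\chi_1+\chi_2$ on $[0,q)$.

The function $(\theta/(1-\theta))^q$ is convex on $[t/2,1)$, since its second derivative has the sign of $2\theta-t$. Hence $\chi_1$ is convex. The function $(1+y)^q-(\kappa+y)^q$ is nondecreasing. Together with admissibility, this shows that $\chi_2$ is nondecreasing, with $\chi_2(0)=0$.

Put $\zeta_i=\lambda_i(H+tP)-\lambda_i(tP)$. By Lidskii's theorem, $\zeta$ is majorized by the eigenvalues of $H$. In particular, every $\zeta_i$ lies in $[0,q)$. By Weyl's inequality, $\zeta_i\le\lambda_{i-k}(H)$ for $i>k$. Therefore
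$$\begin{aligned}
\operatorname{tr}\varphi(H+tP)&=t\kappa^qk+\sum_{i\le k}\chi_1(\zeta_i)+\sum_{i>k}\varphi(\zeta_i)\\
&\le t\kappa^qk+\sum_i\chi_1(\zeta_i)+\sum_{i>k}\chi_2(\zeta_i)\\
&\le t\kappa^qk+\operatorname{tr}\chi_1(H)+\operatorname{tr}\chi_2(H).
\end{aligned}$$
The last line equals the claimed bound. ∎

We now prove the theorem. Let $m=\|x\|_0$ and $k=\|z\|_0$. Let $P$ project onto the column space of $z$, and put $P^\perp=I-P$.

**Step 1: Using near-optimality.** Define
$$A=x_0-\tfrac12\nabla f(x_0),\qquad B=z-\tfrac12\nabla f(z),\qquad W=qA+tB,$$
and set $h_0=f(x_0)-\|x_0-A\|^2$ and $h_1=f(z)-\|z-B\|^2$. Smoothness gives, for every $u$,
$$f(u)\le h_0+\|u-A\|^2,\qquad f(u)\le h_1+\|u-B\|^2. \tag{4}$$
Consequently,
$$\min F\le h_0+E(A)\le F(x_0)\le\min F+\delta. \tag{5}$$
If $\delta=0$, then $x_0$ attains $E(A)$, so $x=x_0$ is allowed. By Lemma A.1, this also recovers the known fact that the nonzero singular values of a global minimizer are at least $\beta$.

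We next average the two bounds in (4), as in smooth strongly convex interpolation (Taylor et al., 2017). Given $u$, set
$$u_0=u+(1+\nu)(A-W),\qquad u_1=u+(1+\nu)(B-W).$$
Then $u=qu_0+tu_1$. Strong convexity, with $\mu/2=\nu/(1+\nu)$, and (4) give
$$\begin{aligned}
f(u)&\le qf(u_0)+tf(u_1)-\nu(1+\nu)qt\|A-B\|^2\\
&\le qh_0+th_1+\|u-W\|^2-\nu qt\|A-B\|^2.
\end{aligned}$$
Add the penalty and minimize over $u$. Then use (5) and $h_1\le f(z)-\|P^\perp B\|^2$ to obtain
$$t\big(h_0-f(z)\big)+E(A)-\delta\le E(W)-t\|P^\perp B\|^2-\nu qt\|A-B\|^2. \tag{6}$$

**Step 2: Choosing a weight matrix.** The point $x$ attains $E(A)$. In a common singular value decomposition, let $a_i$ be the singular values of $A$, with $i\le m$ indexing the nonzero components of $x$. By Lemma A.1, $a_i=\alpha(r_i)$ with $r_i\ge1$ for $i\le m$, and
$$E(A)=\sum_{i\le m}\big(\gamma(r_i)a_i^2+tr_i^q\big)+\sum_{i>m}a_i^2. \tag{7}$$

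Put $y_i=r_i-1$ for $i\le m$ and $y_i=0$ for $i>m$. Let $\Gamma_0$ have the left singular vectors of $A$ as eigenvectors, with eigenvalues $1/(1+ty_i)$. Then
$$q\langle A,\Gamma_0A\rangle=\sum_{i\le m}\gamma(r_i)a_i^2+q\sum_{i>m}a_i^2. \tag{8}$$

The matrix $H=qT(\Gamma_0)$ has eigenvalues $\eta(y_i)$, so $0\preceq H+tP\prec I$. Define $\Gamma=T(H+tP)$, which satisfies $0\prec\Gamma\preceq I$. Since $T$ is an involution and $T(P^\perp)=P$, the matrix $\Gamma$ is a resolvent average:
$$(\Gamma+\nu I)^{-1}=q(\Gamma_0+\nu I)^{-1}+t(P^\perp+\nu I)^{-1}.$$

For $R\succ0$, the function $\langle W,R^{-1}W\rangle=\max_Y\{2\langle Y,W\rangle-\langle Y,RY\rangle\}$ is jointly convex in $(W,R)$. Apply this to the last display, and use $q\|A\|^2+t\|B\|^2-\|W\|^2=qt\|A-B\|^2$. We get
$$\langle W,\Gamma W\rangle\le q\langle A,\Gamma_0A\rangle+t\|P^\perp B\|^2+\nu qt\|A-B\|^2. \tag{9}$$

**Step 3: Combining the bounds.** Let $\Xi$ be admissible. By (1), (9), and Lemma A.3, the right side of (6) is at most
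$$q\langle A,\Gamma_0A\rangle+t\kappa^qk+t\sum_{i\le m}\Xi(y_i).$$
Insert (7) and (8) and divide by $t$:
$$h_0+\sum_{i>m}a_i^2+\sum_{i\le m}\big(r_i^q-\Xi(y_i)\big)\le f(z)+\kappa^qk+\delta/t. \tag{10}$$

Apply (4) to $A$ truncated to its first $m$ components, and also to $x$. This gives
$$f^+(x)\le h_0+\sum_{i>m}a_i^2,\qquad f(x)\le h_0+\sum_{i>m}a_i^2+\sum_{i\le m}q^2r_i^{-t}.$$
Finally,
$$r_i^q-\Xi_1(y_i)=1,\qquad r_i^q-\Xi_2(y_i)=1-q^2+q^2r_i^{-t}.$$
Both claims now follow from (10) and Lemma A.2. ∎

### A.4 Proof of Proposition 3.6

Here $\kappa>1$. Keep $\nu=1/(\kappa-1)$ and $b=\kappa^{(1+q)/2}$. For $D>0$, put $a=1+tD$ and
$$N(D)=(1-qD)^2+\nu qD^2+\frac{e(a)-1}{t}.$$
Let $\xi=1$ for the refitted ratio and $\xi=1-q^2$ for the ordinary ratio. We first show that $N(D)<\xi$ forces the corresponding ratio to exceed $\kappa^q/\xi$.

**A correlated block.** Choose $\varepsilon>0$ with $N(D)+\varepsilon<\xi$. Set
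$$w_\tau=\frac b\kappa+\tau b\Big(1-\frac1\kappa\Big),\qquad\omega_\tau=a-\tau D,\qquad c=\frac{e(a)-1}{t}-\nu tD^2+\varepsilon.$$
For $(v,\zeta)\in\mathbb R^k\times\mathbb R$, define
$$g(v,\zeta)=\min_{\tau\in\mathbb R}\Big\{\|v-w_\tau\mathbf 1\|^2+(\zeta-\omega_\tau)^2+k\nu(w_\tau-b)^2+\nu D^2\tau^2+c\tau\Big\}.$$
This is a quadratic function. Its Hessian has eigenvalue $2\nu/(1+\nu)=2/\kappa$ along the line $(w_\tau\mathbf 1,\omega_\tau)$, and eigenvalue $2$ in the orthogonal directions.

**Its minimizer.** Add the penalty and minimize over $(v,\zeta)$ first. This leaves $k\kappa^q+kJ(\tau)+R(\tau)$, where
$$J(\tau)=e(w_\tau)+\nu(w_\tau-b)^2-\kappa^q,\qquad R(\tau)=e(\omega_\tau)+\nu D^2\tau^2+c\tau.$$
For scalar $v$, the minimum of $(v-w)^2+\nu(w-b)^2$ over $w$ is $\kappa^{-1}(v-b)^2$, attained at $w=w_{v/b}$. By (2), $J$ is therefore nonnegative and vanishes exactly at $0$ and $t$.

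The function $R$ is continuous and coercive, and $R(t)=R(0)+\varepsilon t$. A minimizer $\tau_k$ of $kJ+R$ satisfies $R(\tau_k)\le R(0)$ and $J(\tau_k)=O(1/k)$. Hence $\tau_k\to0$ as $k\to\infty$.

Since $w_0=\kappa^{-t/2}<1<\omega_0$, Lemma A.1 shows that for large $k$ a global minimizer has the form $x=(0,\zeta)$ with $\zeta\ne0$. Its refitted loss is
$$g^+(x)=k\kappa^q+\min_\tau\big\{k(1+\nu)(w_\tau-w_0)^2+\nu D^2\tau^2+c\tau\big\}=k\kappa^q-O(1/k).$$
For $z=(b\mathbf 1,0)$, the choice $\tau=1$ gives $g(z)\le N(D)+\varepsilon$. Fix $k$ large enough that
$$G:=g^+(x)-g(z)>k\kappa^q-\xi\ge0.$$

**Amplification.** Take $n$ independent copies of this block. Add $\lfloor nG/\xi\rfloor$ coordinates with loss $(u-1)^2$, set to $t$ in $x$ and to $0$ in $z$. The resulting $x$ is a global minimizer.

Consider the loss of $x$, refitted or not as appropriate, minus the loss of $z$. Each block contributes at least $G$, and each added coordinate contributes $-\xi$. So the difference is nonnegative. The sparsity ratio is
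$$\frac{n+\lfloor nG/\xi\rfloor}{nk}\ \longrightarrow\ \frac{\xi+G}{\xi k}>\frac{\kappa^q}{\xi}.$$

**Choosing $D$.** By Lemma A.1, $e'(\alpha(r))=2qr^{-t/2}$ for $r>1$. Since $\alpha'(1)=t/2$, the first two right derivatives of $e$ at $1$ are $2q$ and $-2q$. Therefore
$$N(D)=1+q\big(\nu-(1-2q)\big)D^2+O(D^3).$$
If $(\star)$ fails, then $\nu<1-2q$, so $N(D)<1$ for small $D$. This proves the first claim.

For $p=2/5$, we have $q=1/4$. Take $D=1.6$, so that $a=2.2$. Lemma A.1 with $\gamma=\gamma(81/16)=16/259$ gives
$$e(2.2)\le\tfrac{16}{259}(2.2)^2+\tfrac98<1.424.$$
For $\kappa\ge60$, it follows that
$$N(1.6)<0.36+\frac{0.64}{59}+\frac{0.424}{0.75}<0.937<1-q^2.$$
This proves the second claim. ∎

### A.5 Proof of Theorem 3.3

Example 3.2, with $k\to\infty$, gives $\rho\ge\kappa^q/(1-q^2)$ and $\rho^+\ge\kappa^q$. Theorem 3.4 with $\delta=0$ gives the matching upper bounds in parts 1 and 2. Proposition 3.6 gives the strict inequality in part 2.

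For part 3, we drop the normalization and use the following lemma.

**Lemma A.4.** *Let $x$ be a global minimizer of (Bp) whose nonzero singular values are at least $\beta$. Let $f(z)\le f(x)$ and $\Delta=z-x$, and let $P$ project onto the column space of $z$. Suppose that, for some $0<\mu'\le L$,*
$$f(x+\tau\Delta)\le f(x)-\tfrac{\mu'}2\tau(1-\tau)\|P\Delta\|^2\qquad(0\le\tau\le1).$$
*Then $\|x\|_0\le C_p(L/\mu')^q\|z\|_0$.*

*Proof.* Write $m=\|x\|_0$ and $k=\|z\|_0$. Optimality gives $\|x\|_p^p\le\|z\|_p^p$, which settles the case $k=0$. We may thus assume $m>k\ge1$. Put $D=\|P\Delta\|/\sqrt k$.

Since $x+\tau\Delta=(I-\tau P^\perp)x+\tau P\Delta$, the inequalities of Rotfel'd and Hölder give
$$\|x+\tau\Delta\|_p^p\le\|x\|_p^p+\tau^pkD^p.$$
Optimality of $x$ then implies $\frac{\mu'}2\tau(1-\tau)D^2\le\lambda\tau^pD^p$. The choice $\tau=(1-p)/(2-p)$ yields
$$D\le\frac{2-p}{1-p}\,\beta\,(L/\mu')^{1/(2-p)}.$$

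Let $\delta_i=|\sigma_i(z)-\sigma_i(Px)|$. Then $\sigma_i(z)\le\sigma_i(x)+\delta_i$, and von Neumann's inequality gives $\sum_i\delta_i^2\le kD^2$. By concavity,
$$(m-k)\beta^p\le\sum_{i\le k}\big(\sigma_i(z)^p-\sigma_i(x)^p\big)\le\sum_{i\le k}\big((\beta+\delta_i)^p-\beta^p\big)\le k\big((\beta+D)^p-\beta^p\big).$$
Thus $m\le k(1+D/\beta)^p\le C_p(L/\mu')^qk$. ∎

For $f\in\mathcal F(\mu,L)$, the lemma applies with $\mu'=\mu$, by strong convexity and the observation after (5). For $p\le1/2$ we have $C_p\le4^p$, which proves part 3. ∎

### A.6 Proof of Corollary 3.5

For $K\ge3$, we have $q\le1/2$. We claim that
$$q^2+q\log\kappa\le\log\rho\le5(q^2+q\log\kappa).$$
The lower bound follows from $\rho\ge\kappa^q/(1-q^2)$. In the range of Theorem 3.3(1), the upper bound follows from $-\log(1-q^2)\le\frac43q^2$. Outside that range, $p<1/2$ and $\kappa>2$. Then $p\log4\le4q\log\kappa$, and Theorem 3.3(3) gives the upper bound. Substituting $q=1/(K-1)$ proves the first statement.

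Since sparsities are integers, $\rho<1+1/k$ implies exactness up to level $k$. Conversely, Example 3.2 with $m=k+1$ shows that exactness requires $\kappa^q/(1-q^2)<1+1/k$. These two facts and the displayed bounds prove the second statement. For $\kappa=1$, the two conditions coincide, and $\rho=1+1/(K(K-2))$. This proves the third. ∎

### A.7 Proof of Theorem 3.7

Either premise in Definition 3.1 implies $f(z)\le f(x)$. Let $S$ be the support of $z$, and let $\Delta=z-x$. From $\|x\|_p^p\le\|z\|_p^p$ we get
$$\|\Delta_{S^c}\|_p^p\le\|z\|_p^p-\|x_S\|_p^p\le\|\Delta_S\|_p^p.$$

Sort $S^c$ by decreasing $|\Delta_i|$ and split it into blocks $S_1,S_2,\dots$ of size $s$, the last possibly smaller. Since $1/p-1/2=1/(2q)$,
$$\sum_{j\ge2}\|\Delta_{S_j}\|\le s^{-1/(2q)}\sum_{j\ge1}\|\Delta_{S_j}\|_p\le s^{-1/(2q)}\|\Delta_{S^c}\|_p\le\Big(\frac ks\Big)^{1/(2q)}\|\Delta_S\|\le\frac{\|\Delta_S\|}{2\sqrt\kappa}.$$
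Hence
$$\|\Phi\Delta\|\ge\sqrt\mu\,\|\Delta_{S\cup S_1}\|-\sqrt L\sum_{j\ge2}\|\Delta_{S_j}\|\ge\tfrac12\sqrt\mu\,\|\Delta_S\|.$$

Because
$$f(x+\tau\Delta)=(1-\tau)f(x)+\tau f(z)-\tfrac12\tau(1-\tau)\|\Phi\Delta\|^2,$$
the curvature hypothesis of Lemma A.4 holds with $\mu'=\mu/4$. The restriction of $f$ to each coordinate is $L$-smooth. So the observation after (5) shows that the nonzero entries of $x$ have magnitude at least $\beta$. Lemma A.4 now gives $\|x\|_0\le C_p(4\kappa)^qk\le s$.

The supports of $x$ and $z$ therefore span a coordinate subspace of dimension at most $s+k$. On this subspace, $f$ belongs to $\mathcal F(\mu,L)$, the point $x$ is a global minimizer of (Bp), and $f^+(x)$ is unchanged. Applying Definition 3.1 there completes the proof. ∎
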